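# THE BEST RATE OF NORMAL APPROXIMATION FOR *M*-ESTIMATORS DEFINED BY CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

We determine how fast the law of an $M$-estimator with a convex, possibly nonsmooth, criterion approaches a nondegenerate normal limit in fixed dimension. Suppose that, near the true parameter, the subgradient has $r\ge3$ moments, its increments have mean square $O(|h|^{1+s})$ with $0\le s\le1$, and its mean is linear up to $O(|h|^{1+q})$ with $0<q\le1$. Then the error over convex sets is $O(n^{-\gamma/2})$, where $\gamma=\min\{q,1-(1-s)/r\}$, and examples show that no smaller order is valid. For bounded subgradients and $q=1$ the rate is $n^{-1/2}$, although the Bahadur remainder may be of order $n^{-1/4}$. The same rates hold in total variation under additional smoothness of the risk and a density condition. It is not enough to impose the density condition at the true parameter.

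*Key words and phrases.* Convex minimization, Berry–Esseen bound, local limit theorem, lower bound, mixed discriminant, regression quantiles.

## 1. Introduction

Haberman (1989) and Niemiro (1992) proved asymptotic normality of minimizers of averages of iid convex functions. Niemiro also bounded the error of the linear approximation by $n^{-(1+s)/4}$ times logarithms, where $s$ is a Hölder exponent of the subgradient and of its mean. For related linearizations and extensions see Hjort and Pollard (1993), He and Shao (1996), Bose (1998) and Brunel (2025). For least absolute deviations $s=0$, and the power $n^{-1/4}$ is exact already for the median [Kiefer (1967)]. We ask how far the conclusion of asymptotic normality can be improved under conditions of this kind. We give matching upper and lower bounds, and the resulting rate can be much better than the error of linearization.

The rate $n^{-1/2}$ is known for smooth criteria [Pfanzagl (1973), Shao and Zhang (2022)], and for nonsmooth criteria with a real parameter [Bentkus, Bloznelis and Götze (1997)]. In the nonsmooth multivariate case the closest result we know is due to Portnoy (2012). He obtained $n^{-1/2}$ times a power of $\log n$ for regression quantiles, with bounded designs satisfying a Cramér-type condition. Our upper bound applies to general convex criteria, contains no logarithm and needs no Cramér condition. For regression quantiles with a random design, it asks only for three moments of the design.

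The proof starts from the Jacobian formula for the density of a smooth $M$-estimator [Skovgaard (1990), Almudevar, Field and Robinson (2000)]. We apply it after a random linear perturbation of the criterion, a device used for another purpose by Chaudhuri, Monteleoni and Sarwate (2011). By convexity the Jacobian is a sum of nonnegative mixed discriminants. We keep those involving $d$ distinct observations, which play the role of the basic subsets in the density formula of Koenker and Bassett (1978). The perturbation is then removed with the parametrization of Minty (1962).

## 2. Definitions and assumptions

Let $Z,Z_1,Z_2,\dots$ be iid elements of a measurable space. Let $f(\alpha,z)$, $\alpha\in\mathbf R^d$, be measurable in $z$, and put
$$Q(\alpha)=\mathbf Ef(\alpha,Z),\qquad Q_n(\alpha)=\frac1n\sum_{i=1}^nf(\alpha,Z_i).$$
We keep Niemiro's standing assumptions:

(i) Each $f(\cdot,z)$ is convex.

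(ii) $Q$ is finite.

(iii) $Q$ has a unique minimizer $\alpha_*$.

Let $\alpha_n$ be any measurable minimizer of $Q_n$, with $\alpha_n=\infty$ if there is none. Let $g(\alpha,z)$ be a subgradient of $f(\cdot,z)$ at $\alpha$, measurable in $z$. Gradients and Hessians are denoted by $\mathbf D$ and $\mathbf D^2$, and $B_\delta$ is the open ball of radius $\delta$ about the origin.

In the following conditions $0<\gamma\le1$, and the $O$-terms refer to $\alpha\to\alpha_*$.

(C1) $\mathbf E|g(\alpha,Z)|^3<\infty$ for $\alpha$ near $\alpha_*$, and $V=\operatorname{var}g(\alpha_*,Z)$ is nonsingular.

(C2) $H=\mathbf D^2Q(\alpha_*)$ exists and is positive definite, and
$$|\mathbf Eg(\alpha,Z)-H(\alpha-\alpha_*)|=O(|\alpha-\alpha_*|^{1+\gamma}).$$

(C3) $\mathbf E\big[(|g(\alpha,Z)|+|g(\alpha_*,Z)|)\,|g(\alpha,Z)-g(\alpha_*,Z)|\big]=O(|\alpha-\alpha_*|^\gamma)$.

Two more conditions are used only for total variation.

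(C4) $Q$ is of class $C^2$ near $\alpha_*$, and $|\mathbf D^2Q(\alpha)-H|=O(|\alpha-\alpha_*|^\gamma)$.

(C5) For some $k_0$, the sums $\sum_{i\le k_0}g(\alpha,Z_i)$ have densities which are bounded uniformly for $\alpha$ near $\alpha_*$.

Let $\mu=N(0,H^{-1}VH^{-1})$ and
$$\Delta_n=\sup_A\big|\mathbf P\big(\sqrt n(\alpha_n-\alpha_*)\in A\big)-\mu(A)\big|,$$
where $A$ runs over convex Borel sets. Write $\Delta_n^{\rm tv}$ for the supremum over all Borel sets.

## 3. Main results

Conditions (i)–(iii) are assumed throughout. The dimension is fixed, and constants may depend on $f$ and on the law of $Z$.

**THEOREM 1.** *Under* (C1)–(C3), $\Delta_n=O(n^{-\gamma/2})$.

The next statement expresses $\gamma$ through the exponents used by Niemiro.

**COROLLARY.** *Assume* (C1), *and* (C2) *with an exponent $q\in(0,1]$. Let $\mathbf E|g(\alpha,Z)|^r$ be bounded near $\alpha_*$ for some $r\ge3$. Then $\Delta_n=O(n^{-\gamma/2})$ with the following values of $\gamma$.*

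(a) *Without further assumptions, $\gamma=\min\{q,(r-2)/(r-1)\}$.*

(b) *If $\mathbf E|g(\alpha,Z)-g(\alpha_*,Z)|^2=O(|\alpha-\alpha_*|^{1+s})$ with $0\le s\le1$, then $\gamma=\min\{q,1-(1-s)/r\}$.*

(c) *If $g$ is bounded for $\alpha$ near $\alpha_*$, then $\gamma=q$.*

The rates in (a) and (b) cannot be improved, even if the approximating normal law is allowed to depend on $n$.

**THEOREM 2.** *Fix $d\ge1$ and exponents as in part* (a) *or* (b) *of the Corollary, and let $\gamma$ be the corresponding value. For every sequence $c_n\to0$ there are $f$ and $Z$, satisfying the hypotheses of that part as well as* (C4) *and* (C5), *such that*
$$\inf_{\mu'\ \mathrm{normal}}\ \sup_{A\ \mathrm{half\text{-}space}}\big|\mathbf P\big(\sqrt n(\alpha_n-\alpha_*)\in A\big)-\mu'(A)\big|\ge c_nn^{-\gamma/2}\tag{3.1}$$
*for infinitely many $n$. If $\gamma=q$, the left-hand side can be made at least $cn^{-\gamma/2}$, $c>0$, for all large $n$. If $\gamma<q$, one can take $Q$ exactly quadratic.*

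Niemiro's Theorem 5 assumes (b) with $q=(1+s)/2$ and a large $r$. Under precisely his hypotheses, with $V$ nonsingular, the best rate is therefore $n^{-(1+s)/4}$, without logarithms.

The obstruction in that case lies in $Q$ alone. If $q=1$, the rate improves to $n^{-1/2+(1-s)/(2r)}$. On the other hand, for $s<1$ no finite moment guarantees $n^{-1/2}$. With third moments and a quadratic $Q$, but no condition on the increments, the best rate is $n^{-1/4}$.

We turn to the local limit theorem.

**THEOREM 3.** *Assume* (C1)–(C4).

(a) *There is a random vector $\xi$, independent of the sample and with a fixed law having all moments, such that the minimizer $\tilde\alpha_n$ of $Q_n(\alpha)-\xi^{\rm T}\alpha/n$ has the following property. The law of $\sqrt n(\tilde\alpha_n-\alpha_*)$ is within $O(n^{-\gamma/2})$ of $\mu$ in total variation.*

(b) *If* (C5) *also holds, then $\Delta_n^{\rm tv}=O(n^{-\gamma/2})$.*

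By Theorem 2 the rate in (b) is optimal. The last result shows that (C5) cannot be replaced by a condition on $g(\alpha_*,Z)$ alone.

**THEOREM 4.** *For $d=1$ there is a problem satisfying* (C1)–(C4) *with $\gamma=1$, in which $Q(\alpha)=\alpha^2/2$ and $g(\alpha_*,Z)$ is standard normal, but $\Delta_n^{\rm tv}\to1$.*

Theorems 1 and 3 are proved in Section 4, and Theorems 2 and 4 in Section 5.

## 4. Proofs

We take $\alpha_*=0$ and $n$ large. The letters $C$ and $c$ denote positive constants depending only on the problem.

We use two standard facts. First, the mixed discriminant $\mathcal D$ is the symmetric $d$-linear form on symmetric $d\times d$ matrices with $\mathcal D(M,\dots,M)=\det M$. It is nonnegative on positive semidefinite arguments [see Bapat (1989)]. Second, since the surface area of convex bodies is monotone under inclusion, every convex set $A$ satisfies
$$\operatorname{vol}\{x\in B_R:\operatorname{dist}(x,\partial A)\le t\}\le CtR^{d-1},\qquad t,R>0.\tag{4.1}$$

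Put $\tilde f(\alpha,z)=f(\alpha,z)-f(0,z)-\alpha^{\rm T}g(0,z)$. Let $R_\delta(z)$ be $\delta$ plus the Lipschitz constant of $\tilde f(\cdot,z)$ on $B_{2\delta}$.

**LEMMA 1.** *There is $\delta_1\in(0,1]$ such that, for $\delta\le\delta_1$, condition* (C2) *gives $\mathbf ER_\delta\le C\delta$, and* (C1)–(C3) *give*
$$\mathbf E\big[(|g(0,Z)|+R_\delta)R_\delta\big]\le C\delta^\gamma,\qquad\mathbf ER_\delta^3\le C.$$

PROOF. The function $\tilde f$ is convex and nonnegative. Its subgradients on $B_{2\delta}$ are therefore bounded by $(2\delta)^{-1}\sup_{B_{4\delta}}\tilde f$. With $\beta$ running over the vertices of $[-4\delta,4\delta]^d$, we get
$$R_\delta\le\delta+\frac1{2\delta}\sum_\beta\tilde f(\beta,Z)\le\delta+\frac1{2\delta}\sum_\beta\beta^{\rm T}\big(g(\beta,Z)-g(0,Z)\big).$$
Since $\mathbf Eg(0,Z)=\mathbf DQ(0)=0$, the three bounds follow from (C2), (C3) and (C1), respectively. □

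PROOF OF THE COROLLARY. Given Theorem 1, it is enough to verify (C3). Let $Y=|g(\alpha,Z)-g(0,Z)|$. By Lemma 1, $\|Y\|_1\le C|\alpha|$, which settles (c). In general the expectation in (C3) is at most $C\|Y\|_{r/(r-1)}$. Parts (a) and (b) follow from the interpolation inequalities
$$\|Y\|_{r/(r-1)}\le\|Y\|_1^{(r-2)/(r-1)}\|Y\|_r^{1/(r-1)},\qquad\|Y\|_{r/(r-1)}\le\|Y\|_1^{1-2/r}\|Y\|_2^{2/r}.\qquad\square$$

The next lemma is the elementary real analog of the Chern–Levine–Nirenberg inequality.

**LEMMA 2.** *Let $u_1,\dots,u_d$ be smooth convex functions on a ball $B$. If $\mathbf Du_j(B)$ lies in a ball of radius $r_j>0$ for each $j$, then*
$$\int_B\mathcal D(\mathbf D^2u_1,\dots,\mathbf D^2u_d)\,d\alpha\le C\,r_1\cdots r_d.$$

PROOF. Let $u=\sum u_j/r_j$. The integrand is at most $r_1\cdots r_d\det\mathbf D^2u$. The map $\mathbf Du$ is injective on the set where $\det\mathbf D^2u>0$, and its image lies in a ball of radius $d$. Change variables. □

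*Truncation.* Assume (C1)–(C3) and put $L=|g(0,\cdot)|+R_{\delta_1}$, so that $\mathbf EL^3<\infty$. Replace the law of $Z$ by its conditional law given $L\le\sqrt n$. This has three effects:

- The law of the sample changes by $O(n^{-1/2})$ in total variation.
- Expectations of nonnegative variables grow by a factor of at most 2.
- Expectations of variables bounded in norm by $L$ or $L^2$ change by $O(n^{-1})$ or $O(n^{-1/2})$, respectively.

For the rest of this section $\mathbf P$ and $\mathbf E$ refer to the conditional law, while $Q$, $H$ and $V$ keep their meaning.

*Smoothing.* Let $\kappa$ be a smooth probability density supported in $B_1$. For $0<\varepsilon\le1/n$ put
$$f_\varepsilon(\alpha,z)=\int f(\alpha+\varepsilon u,z)\kappa(u)\,du+\frac\varepsilon2|\alpha|^2,\qquad F=nQ_n,\qquad F_\varepsilon=\sum_{i=1}^nf_\varepsilon(\cdot,Z_i).$$
Write $g_i=\mathbf Df_\varepsilon(\alpha,Z_i)$ and $h_i=\mathbf D^2f_\varepsilon(\alpha,Z_i)$. Constants below do not depend on $\varepsilon$. For $n^{-1/2}\le\delta\le\delta_1$ and $|\alpha|\le\delta$,
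$$|g_i-g(0,Z_i)|\le R_\delta(Z_i),\qquad|g_i|\le L(Z_i)\le\sqrt n.\tag{4.2}$$

Let $m(\alpha)=\mathbf Eg_1$ and $V(\alpha)=\operatorname{var}g_1$. The map $m$ is the gradient of a strongly convex function, and $\mathbf Dm=\mathbf Eh_1$. Put
$$\rho=|\alpha|+n^{-1/2},\qquad\lambda=\sqrt n\,\rho=1+\sqrt n|\alpha|.$$
From (C2), (4.2) and Lemma 1 we obtain, for small $|\alpha|$,
$$|m(\alpha)-H\alpha|\le C\rho^{1+\gamma},\qquad|V(\alpha)-V|\le C\rho^\gamma.\tag{4.3}$$

Fix $U=B_{\delta_0}$ with $\delta_0\le\delta_1/2$ sufficiently small. Then on $U$ we have $V(\alpha)\ge cI$, and $c\lambda\le1+|y|\le C\lambda$ for every $y$ on the segment between $\sqrt nH\alpha$ and $\sqrt n\,m(\alpha)$. Moreover $\alpha^{\rm T}m(\alpha)\ge c$ on $\partial U$, so $m(U)$ contains a fixed ball about the origin.

Summation over dyadic shells gives the following rule for $u\ge0$:
$$\int_{U\cap B_\delta}u\le M(\sqrt n\delta)^{d+1}\ \text{ for all }\delta\in[n^{-1/2},\delta_1]\quad\Longrightarrow\quad\int_U\lambda^{-d-2}u\le CM.\tag{4.4}$$

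*Perturbation.* Let $\psi$ be a Schwartz probability density whose Fourier transform $\hat\psi$ is supported in $B_b$, where $b$ is a small constant chosen in the next proof. One may take the normalized squared modulus of the inverse transform of a smooth bump. Let $\xi$ have density $\psi$ and be independent of the sample. The density of $\xi-g_1-\dots-g_k$ is
$$p_k(\alpha,v)=\mathbf E\psi(v+g_1+\dots+g_k).$$

Denote the density of $N(0,V)$ by $\varphi_V$. The following estimate is obtained by the usual Fourier method [cf. Bhattacharya and Ranga Rao (1976)].

**LEMMA 3.** *For $\alpha\in U$, $n-d\le k\le n$ and $|v|\le(d+2)\sqrt n$,*
$$\big|n^{d/2}p_k(\alpha,v)-\varphi_V(\sqrt n\,m(\alpha))\big|\le C\big(n^{-\gamma/2}+n^{-1/2}|v|\big)\lambda^{-d-2}.\tag{4.5}$$
*In particular, $p_k(\alpha,v)\le Cn^{-d/2}\lambda^{-d-2}$.*

PROOF. Let $\chi$ be the characteristic function of $X=m(\alpha)-g_1$. We have $|X|\le2\sqrt n$ and $\mathbf E|X|^3\le C$. For small $b$, $|\chi-1|\le1/2$ on $B_b$. For $|t|<b\sqrt k$ put
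$$\Lambda(t)=k\log\chi(t/\sqrt k)+\tfrac12t^{\rm T}V(\alpha)t.$$
This function vanishes at 0 together with its first two derivatives. Its derivatives of any fixed order $j\ge3$ are bounded by $Ck^{1-j/2}\mathbf E|X|^j\le Cn^{-1/2}$. In particular, $|\Lambda(t)|\le t^{\rm T}V(\alpha)t/4$ if $b$ is small.

It follows that
$$\hat\psi(t/\sqrt k)\,\chi(t/\sqrt k)^k-\exp\big(-\tfrac12t^{\rm T}V(\alpha)t\big)\tag{4.6}$$
and its derivatives up to order $d+2$ are bounded by $Cn^{-1/2}e^{-c|t|^2}$ for $|t|<b\sqrt k$. For larger $|t|$ only the Gaussian term remains, and the same bound holds. Fourier inversion gives
$$\big|k^{d/2}p_k(\alpha,v)-\varphi_{V(\alpha)}(x)\big|\le Cn^{-1/2}(1+|x|)^{-d-2},\qquad x=\sqrt k\,m(\alpha)+v/\sqrt k.$$

Now $|x-\sqrt n\,m(\alpha)|\le C(n^{-1/2}|v|+\lambda/n)$, and $1+|y|\ge c\lambda$ on the segment between these two points. Also $|V(\alpha)-V|\le Cn^{-\gamma/2}\lambda$. The mean value theorem and the rapid decay of normal densities yield (4.5). □

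Let $\beta$ be the minimizer of $F_\varepsilon(\alpha)-\xi^{\rm T}\alpha$. Let $\nu$ be the measure on $U$ with density
$$n^{d/2}\varphi_V(\sqrt n\,m(\alpha))\det\mathbf Dm(\alpha).$$
If $Y$ has law $N(0,V)$, then $\nu$ is the law of $m^{-1}(Y/\sqrt n)$ restricted to the event $Y/\sqrt n\in m(U)$. Hence $1-Ce^{-cn}\le\nu(U)\le1$.

**LEMMA 4.** *For all Borel sets $A$, $|\mathbf P(\beta\in A)-\nu(A)|\le Cn^{-\gamma/2}$.*

PROOF. The map $\mathbf DF_\varepsilon$ is a diffeomorphism of $\mathbf R^d$ and sends $\beta$ to $\xi$. Thus $\beta$ has density
$$\mathbf E\Big[\psi\Big(\sum_ig_i\Big)\det\Big(\sum_ih_i\Big)\Big]=\sum_{i_1,\dots,i_d}\mathbf E\Big[\psi\Big(\sum_ig_i\Big)\mathcal D(h_{i_1},\dots,h_{i_d})\Big].$$
All terms are nonnegative. Keeping those with distinct indices, we bound the density below by
$$n(n-1)\cdots(n-d+1)\,\mathbf E\big[p_{n-d}(\alpha,g_1+\dots+g_d)\,\mathcal D(h_1,\dots,h_d)\big].$$

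By independence and multilinearity, $\mathbf E\mathcal D(h_1,\dots,h_d)=\det\mathbf Dm(\alpha)$. By (4.5), the density of $\beta$ on $U$ is therefore at least $(1-C/n)$ times that of $\nu$, minus $Cn^{d/2}\lambda^{-d-2}u(\alpha)$, where
$$u(\alpha)=\mathbf E\Big[\mathcal D(h_1,\dots,h_d)\Big(n^{-\gamma/2}+n^{-1/2}\sum_{i\le d}|g_i|\Big)\Big].$$
Lemma 2, (4.2), independence and Lemma 1 give
$$\int_{U\cap B_\delta}u\le C\big(n^{-\gamma/2}\delta^d+n^{-1/2}\delta^{d-1+\gamma}\big)\le Cn^{-(d+\gamma)/2}(\sqrt n\delta)^{d+1}.$$
By (4.4), $\mathbf P(\beta\in A)\ge\nu(A)-Cn^{-\gamma/2}$ for every $A$. Passing to complements gives the reverse inequality. □

To remove the perturbation we use Minty's parametrization of the graph of $\partial F$. For $w\in\mathbf R^d$ let $a(w)$ minimize $F(\alpha)+n|\alpha|^2/2-w^{\rm T}\alpha$, and let $v(w)=w-na(w)$. Then $v(w)\in\partial F(a(w))$, and each pair $(\alpha,v)$ with $v\in\partial F(\alpha)$ arises from $w=n\alpha+v$. Monotonicity of $\partial F$ gives
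$$n^2|a(w)-a(w')|^2+|v(w)-v(w')|^2\le|w-w'|^2.\tag{4.7}$$

For an open set $G\subset U$ put
$$W(G,t)=\operatorname{vol}\{w:a(w)\in G,\ |v(w)|<t\}.$$
The maps $a$ and $v$ built from $F_\varepsilon$ converge pointwise to those built from $F$ as $\varepsilon\to0$. Fatou's lemma and a change of variables yield
$$\mathbf EW(G,t)\le\liminf_{\varepsilon\to0}\int_G\mathbf E\Big[\mathbf 1\Big\{\Big|\sum_ig_i\Big|<t\Big\}\det\sum_i(I+h_i)\Big]\,d\alpha.\tag{4.8}$$

**LEMMA 5.** *Let $\Gamma$ be the boundary of a convex subset of $B_{\delta_0/2}$, and let $t\ge0$. The probability that $F$ has a subgradient of norm at most $t$ at some point of $\Gamma$ is at most $C(1+t)^dn^{-\gamma/2}$.*

PROOF. We may assume $t\le\sqrt n$. Let $G$ be the open $1/n$-neighborhood of $\Gamma$. On the event in question, (4.7) gives $W(G,t+1)\ge\operatorname{vol}B_1$. It suffices to bound $\mathbf EW(G,t+1)$.

Choose $c_1$ with $\mathbf P(|\xi|\le c_1)\ge1/2$. For $n-d\le k\le n$ and $|v|\le d\sqrt n$, Lemma 3 gives
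$$\mathbf P\big(|v+g_1+\dots+g_k|<t+1\big)\le2\int_{|v'-v|<t+1+c_1}p_k(\alpha,v')\,dv'\le C(1+t)^dn^{-d/2}\lambda^{-d-2}.$$
Expand the determinant in (4.8) into mixed discriminants, and in each term condition on the observations occurring in it. The indicator can then be replaced by the last bound. In view of (4.4), it remains to show that
$$\int_{G\cap B_\delta}\mathbf E\det\sum_i(I+h_i)\,d\alpha\le Cn^{(d-\gamma)/2}(\sqrt n\delta)^{d+1},\qquad n^{-1/2}\le\delta\le\delta_1.\tag{4.9}$$

The terms with distinct indices contribute at most $n^d\int_{G\cap B_\delta}\det(I+\mathbf Dm)$. This integral is the volume of the image of $G\cap B_\delta$ under $\alpha\mapsto\alpha+m(\alpha)$. By (4.3), the image lies in $B_{C\delta}$ and within distance $C\delta^{1+\gamma}$ of $(I+H)\Gamma$. By (4.1) the contribution is at most $Cn^d\delta^{d+\gamma}$, which agrees with (4.9).

Next consider the terms whose distinct indices have multiplicities $k_1,\dots,k_l$, with some $k_j\ge2$. Apply Lemma 2 to the functions $f_\varepsilon(\alpha,Z_i)+|\alpha|^2/2$, with radii $2R_\delta(Z_i)$. These terms contribute at most $C\prod_j(n\mathbf ER_\delta^{k_j})$. Since $R_\delta\le\sqrt n$, Lemma 1 gives
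$$n\mathbf ER_\delta\le Cn^{1/2}(\sqrt n\delta),\qquad n\mathbf ER_\delta^k\le Cn^{k/2}\delta^\gamma\quad(k\ge2).$$
The product is thus at most $Cn^{d/2}(\sqrt n\delta)^d\delta^\gamma$. This proves (4.9). □

PROOF OF THEOREM 1. Let $Y$ have law $N(0,V)$, so that $X=H^{-1}Y$ has law $\mu$. On the event $Y/\sqrt n\in m(U)$, (4.3) gives
$$\big|\sqrt n\,m^{-1}(Y/\sqrt n)-X\big|\le Cn^{-\gamma/2}(1+|X|)^2.$$
Apply (4.1) on dyadic shells. The probability that $X$ is within this distance of the boundary of a given convex set is at most $Cn^{-\gamma/2}$. Together with Lemma 4, this shows that
$$\sup_{A\ \mathrm{convex}}|\mathbf P(\sqrt n\beta\in A)-\mu(A)|\le Cn^{-\gamma/2}.\tag{4.10}$$

The minimizers of $F(\alpha)-\xi^{\rm T}\alpha$ form the subdifferential of the conjugate function $F^*$ at $\xi$. Since $\xi$ has a density, this set almost surely has at most one point [Rockafellar (1970), Theorems 23.5 and 25.5]. Call it $\tilde\alpha_n$, with $\tilde\alpha_n=\infty$ if the set is empty. As $\varepsilon\to0$, $F_\varepsilon\to F$ locally uniformly, so by convexity $\beta\to\tilde\alpha_n$ almost surely. Approximating $A$ by open convex supersets and compact convex subsets, we see that (4.10) holds for $\tilde\alpha_n$.

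Suppose $\tilde\alpha_n$ is finite. We join it to $\alpha_n$ by a path along which $F$ has subgradients of norm at most $|\xi|$. For $\tau>0$ let $x_\tau$ minimize $F(\alpha)+|\alpha-\tilde\alpha_n|^2/(2\tau)$. Then
$$v_\tau=(\tilde\alpha_n-x_\tau)/\tau\in\partial F(x_\tau).$$
Since $\xi\in\partial F(\tilde\alpha_n)$, monotonicity gives $(\xi-v_\tau)^{\rm T}v_\tau\ge0$, and so $|v_\tau|\le|\xi|$. The path $x_\tau$ is continuous and starts at $\tilde\alpha_n$.

As $\tau\to\infty$, every finite limit point of $x_\tau$ minimizes $F$. Also, $x_\tau$ is never farther from $\tilde\alpha_n$ than any minimizer. Hence $x_\tau$ tends to the nearest minimizer, or to infinity if there is none. In the first case we continue along a segment of minimizers to $\alpha_n$.

Let $A$ be convex and $B'=B_{\delta_0/2}$. If $\tilde\alpha_n\in B'$ and the path meets neither $\partial B'$ nor $\partial(A\cap B')$, then $\alpha_n\in A$ if and only if $\tilde\alpha_n\in A$. By (4.10), and by Lemma 5 applied conditionally on $\xi$, the exceptional event has probability at most
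$$Cn^{-\gamma/2}\,\mathbf E(1+|\xi|)^d.$$
Thus (4.10) holds for $\alpha_n$. □

PROOF OF THEOREM 3. We take $\delta_0$ so small that the additional conditions hold on $B_{2\delta_0}$.

(a) The matrices $h_i$ are positive semidefinite, so truncation increases their mean by a factor of at most $1+Cn^{-3/2}$. By (C4), $\mathbf Dm(\alpha)\le H+C\rho^\gamma I$. Together with (4.3), this bounds the density of $\nu$ by
$$n^{d/2}\varphi_V(\sqrt nH\alpha)\det H+Cn^{(d-\gamma)/2}\lambda^{-d-2}.$$
The first term is the density of $X/\sqrt n$. By Lemma 4,
$$\mathbf P(\sqrt n\beta\in A)\le\mu(A)+Cn^{-\gamma/2}\quad\text{for all Borel }A.\tag{4.11}$$
For open $A$ this passes to the limit $\tilde\alpha_n$, and by outer regularity it extends to all Borel sets. Since $\mathbf P(\tilde\alpha_n=\infty)\le Cn^{-\gamma/2}$, taking complements proves (a).

(b) We first show that (4.5) survives when the perturbation tends to zero. Replace $\xi$ by $\eta\xi$, $0<\eta\le1$, and for the moment replace $g_i$ by the unsmoothed $g(\alpha,Z_i)$. Bounds (4.2) and (4.3) remain true. The proof of Lemma 3 is unchanged for $|t|<b\sqrt k$.

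For the remaining frequencies let $S=\sum_{i\le k_0}g(\alpha,Z_i)$. After truncation its density is still uniformly bounded, so $\int|\chi|^{2k_0}\le C$ by Plancherel's theorem. Choose $C_1$ with $\mathbf P(|S|<C_1)\ge3/4$. For $|t|\ge b$ and any real $\theta$, the points $x\in B_{C_1}$ for which $t^{\rm T}x$ is within $c_2$ of $\theta$ modulo $2\pi$ have volume at most $Cc_2$. Taking $c_2$ small gives
$$\mathbf E\cos(t^{\rm T}S-\theta)\le1-\tfrac12(1-\cos c_2),$$
and hence $|\chi(t)|\le1-c$ for $|t|\ge b$.

The first term of (4.6) and its derivatives up to order $d+2$ are bounded by $n^C|\chi(t/\sqrt k)|^{k-d-2}$. Their integrals over $|t|\ge b\sqrt k$ are therefore exponentially small. So (4.5) holds for the unsmoothed subgradients, uniformly in $\eta$.

The Hessian of $Q$ is bounded near $U$. The proof of Lemma 1, centered at $\alpha$, therefore gives
$$\mathbf E|g_i-g(\alpha,Z_i)|\le C\varepsilon,\qquad\alpha\in U.\tag{4.12}$$
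Smoothing thus changes $m$ by $O(\varepsilon)$ and $p_k$ by $O(n\varepsilon\eta^{-d-1})$. Fix $n$ and set $\varepsilon=\eta^{d+2}$. For all small $\eta$, (4.5) holds for the smoothed subgradients with the constant doubled.

Lemma 4 and (4.11) then hold for the minimizer $\beta$ of $F_\varepsilon(\alpha)-\eta\xi^{\rm T}\alpha$. As $\eta\to0$, this minimizer tends to $\alpha_n$ whenever $F$ has a unique minimizer. As in (a), it remains to show that this event has probability $1-O(n^{-\gamma/2})$.

By Theorem 1, $\alpha_n\in B'$ with such a probability. If $\alpha_n\in B'$ is not the only minimizer, there is a segment of minimizers in $B'$. Then (4.7) shows that $W(U,t)$ is at least a positive multiple of $t^{d-1}$ for small $t$, so that $t^{-d}W(U,t)\to\infty$ as $t\to0$.

On the other hand, for $n-d\le k\le n$ and every $v$, (C5) and (4.12) give
$$\mathbf P(|v+g_1+\dots+g_k|<t)\le Ct^d+Cn\varepsilon/t.$$
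By (4.2) and a change of variables, $\int_U\det\sum_i(I+h_i)$ is bounded by a constant depending only on $n$. Expanding (4.8) as in Lemma 5, we find that $t^{-d}\mathbf EW(U,t)$ stays bounded as $t\to0$. By Fatou's lemma, a segment of minimizers in $B'$ has probability zero. □

## 5. Examples

The first two examples prove Theorem 2. It suffices to take $d=1$, because further coordinates can be added with independent normal observations and squared error loss. Throughout, $N$ is standard normal, with distribution function $\Phi$.

Put $K_n(x)=\Phi^{-1}(\mathbf P(\sqrt n\alpha_n\le x))$. For a nondegenerate normal law the corresponding function is affine, and $\Phi^{-1}$ is locally Lipschitz. Hence, as long as $K_n(0)$, $K_n(1)$ and $K_n(2)$ stay bounded, the left-hand side of (3.1) is at least
$$c\,|K_n(2)-2K_n(1)+K_n(0)|.\tag{5.1}$$

**EXAMPLE 1.** *The case $\gamma=q$.* Let
$$f(\alpha,N)=\frac{\alpha^2}2+\frac{|\alpha|^{2+q}}{2+q}-\alpha N.$$
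The hypotheses hold for every $r$ and with $s=1$, and so do (C4) and (C5). For $x\ge0$ we have exactly
$$K_n(x)=x+n^{-q/2}x^{1+q}.$$
Thus (5.1) is a positive multiple of $n^{-q/2}$.

**EXAMPLE 2.** *The case $\gamma<q$.* Here $\gamma<1$. Choose integers $n_j$ growing so fast that, with $\delta_j=n_j^{-1/2}$, the intervals $[\delta_j,2\delta_j]$ are disjoint subsets of $(0,1)$ and
$$\delta_j^{1-\gamma}\le4^{-j},\qquad c_{n_j}\le4^{-j}.$$
For part (a) of the Corollary set
$$p_j=2^{-j}\delta_j^{r/(r-1)},\qquad w_j=\delta_j^{-1/(r-1)},\qquad M_j=0.$$
For part (b) set
$$p_j=\delta_j^{1-s},\qquad w_j=\delta_j^s,\qquad M_j=2^{-j}p_j^{-1/r}.$$
In both cases $\sum p_j\le1$ and
$$p_jw_j\le\delta_j,\qquad\sum_jp_j(w_j^r+M_j^r)<\infty,\qquad p_j(w_j^2+2w_jM_j)\ge2^{-j}\delta_j^\gamma.\tag{5.2}$$

With probability $p_j$, let $(w,M)=(w_j,M_j)$ and let $T$ be uniform on $[\delta_j,2\delta_j]$. With the remaining probability let $w=M=T=0$. Let $N$ and a symmetric sign $S$ be independent of these variables and of each other. For $Z=(w,M,T,S,N)$ define
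$$f(\alpha,Z)=w(S\alpha-T)_++(SM+N)\alpha+b(\alpha),\qquad b(\alpha)=\frac{\alpha^2}2-\mathbf E\,w(S\alpha-T)_+.$$

By (5.2), $b'$ is Lipschitz with $1/2\le b''\le1$ almost everywhere. So $f$ is strongly convex, and $Q(\alpha)=\alpha^2/2$. The $r$th moments of $g$ are bounded near 0, and the term $N$ ensures (C5) and $V\ge1$. In case (b),
$$\mathbf E|g(\alpha,Z)-g(0,Z)|^2\le C\alpha^2+C\sum_{\delta_j\le|\alpha|}\delta_j^{1+s}=O(|\alpha|^{1+s}).$$
Thus all the hypotheses hold.

Let $\sigma^2(\alpha)=\operatorname{var}g(\alpha,Z)$. For $\alpha\ge0$,
$$\sigma^2(\alpha)=1+\mathbf EM^2+\tfrac12\mathbf E\big[(w^2+2wM)\mathbf 1\{T<\alpha\}\big]+O(\alpha^2).$$
By (5.2), $\sigma^2(2\delta_j)-\sigma^2(\delta_j)\ge2^{-j-1}\delta_j^\gamma-C\delta_j^2$.

At a fixed $\alpha$, $Q_n$ almost surely has a nonzero derivative, so $\mathbf P(\alpha_n\le\alpha)=\mathbf P(\sum_ig(\alpha,Z_i)\ge0)$. The classical Berry–Esseen theorem gives
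$$K_n(x)=\frac x{\sigma(x/\sqrt n)}+O(n^{-1/2}),\qquad x=0,1,2.$$
For $n=n_j$, (5.1) is therefore at least $c2^{-j}\delta_j^\gamma-C\delta_j$. For large $j$ this exceeds $4^{-j}\delta_j^\gamma\ge c_{n_j}n_j^{-\gamma/2}$. Theorem 2 is proved. □

**EXAMPLE 3.** *Proof of Theorem 4.* For $k\ge1$ let
$$N_k=8^{-k}\lceil8^kN\rceil,\qquad J_k=\Big[2^{-k},\,2^{-k}\Big(1+\frac1{k+1}\Big)\Big].$$
On $[2^{-k},2^{-k+1}]$ let $u(\alpha,N)$ pass linearly from $N_{k+1}$ to $N_k$ along $J_k$, and then remain constant. Set $u(\alpha,N)=N_1$ for $\alpha\ge1$, $u(0,N)=N$, and $u(-\alpha,N)=-u(\alpha,-N)$. This function is continuous and nondecreasing in $\alpha$, with slope at most $\max_k(k+1)4^{-k}=1/2$.

Put $\ell(\alpha)=\alpha-\mathbf Eu(\alpha,N)$, which is strictly increasing, and define
$$g(\alpha,N)=u(\alpha,N)+\ell(\alpha),\qquad f(\alpha,N)=\int_0^\alpha g(x,N)\,dx.$$
Then $Q(\alpha)=\alpha^2/2$, $g(0,N)=N$, and $g$ is Lipschitz in $\alpha$ with constant $3/2$. So (C1)–(C4) hold with $\gamma=1$.

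Outside $J=\{0\}\cup\bigcup_k(J_k\cup-J_k)$ the values of $u$ are rational. The equation $\mathbf DQ_n(\alpha_n)=0$ then shows that either $\alpha_n\in J$ or $\ell(\alpha_n)$ is rational. Hence $\alpha_n$ lies in the union of $J$ and a fixed countable set. This union has Lebesgue density zero at the origin, so its $N(0,1/n)$-measure tends to zero. Thus $\Delta_n^{\rm tv}\to1$. □

**EXAMPLE 4.** *Regression quantiles and the spatial median.* Let $Z=(x,y)$ with $\mathbf E|x|^3<\infty$, and let $x^{\rm T}\alpha_*$ be the conditional $\tau$-quantile of $y$, $0<\tau<1$. Assume the conditional density $p(\cdot\mid x)$ is bounded and Lipschitz, uniformly in $x$, and that $H=\mathbf E[p(x^{\rm T}\alpha_*\mid x)xx^{\rm T}]$ is positive definite.

The usual criterion, centered at $\alpha=0$, has subgradient
$$g(\alpha,Z)=x\big(\mathbf 1\{y<x^{\rm T}\alpha\}-\tau\big).$$
Here $V=\tau(1-\tau)\mathbf Exx^{\rm T}$ is nonsingular and $\mathbf D^2Q$ is Lipschitz. The expectation in (C3) is at most $C|\alpha-\alpha_*|\,\mathbf E|x|^3$. Theorem 1 gives $\Delta_n=O(n^{-1/2})$. The design may be discrete, and the minimizer may be selected in any measurable way.

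For the spatial median of a law with a bounded density, Proposition 2 of Niemiro (1992) gives (C2) with exponent 1 if $d\ge3$, and with every smaller exponent if $d=2$. The subgradient is bounded, and $V$ and $H$ are nonsingular. Part (c) of the Corollary yields $\Delta_n=O(n^{-1/2})$ for $d\ge3$, and $\Delta_n=O(n^{-\gamma/2})$ for every $\gamma<1$ when $d=2$.
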